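# ON THE BEST POSSIBLE RATE IN EXPONENTIAL FAMILY SELECTION MODELS WITH A DIRICHLET PROCESS WEIGHT FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Observations from an exponential family are retained with a probability given by an unknown nondecreasing weight function. We determine how accurately the parameter of the family can be recovered when the weight function is itself drawn from a Dirichlet process prior, or from a mixture of such priors. For smooth families on an interval, and for lattice families under a tail condition, the marginal posterior is asymptotically normal, and its scale is a lower bound for all estimators at prior-almost every truth. The rate is never $n^{-1/2}$. If the base measure has a density with sufficiently heavy tails, the rate is exactly $n^{-1/2}\log n$, with an explicit constant. The normal model with a normal base measure has a phase transition. In the Poisson model with a geometric base measure, the loss exceeds every power of $\log n$.

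*Key words and phrases:* Bernstein–von Mises theorem, Dirichlet process, lower bound, selection model, weight function.

## 1. Introduction

Suppose a draw $x$ from a density $f(x|\theta)$ is recorded with probability $w(x)$, where $w$ is nondecreasing and unknown. The statistician sees a sample from the density proportional to $w(x)f(x|\theta)$, and wants to know $\theta$.

Lee and Berger (2001) gave $w$ a Dirichlet process prior. Lee (2001) proved that the posterior is weakly consistent for the law of a recorded observation, and pointed out that his theorems do not give consistency for $\theta$. The strongest improvement one might hope for is a normal posterior for $\theta$ at the rate $n^{-1/2}$. The most favorable setting for it is the one in which the prior is correct, so that $(\theta,w)$ really is drawn from it. Cox (1993) and Freedman (1999) studied Gaussian priors from this point of view.

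Existing results do not decide what happens in this setting. Sun and Woodroofe (1997) proved consistency of a likelihood-based estimator of $(\theta,w)$. The theorem of Doob (1949) gives posterior consistency at almost every identifiable truth, but no rate. With $\theta$ known, the problem is essentially that of a monotone density, for which Salomond (2014) and Jongbloed, van der Meulen and Pang (2021) obtained posterior rates. Rasines and Young (2023) developed posterior asymptotics for a known selection mechanism. The semiparametric Bernstein–von Mises theorems of Bickel and Kleijn (2012) and Castillo (2012) need nonsingular efficient information. Here the information vanishes, as in the selection problems of Chamberlain (1986). We know of no earlier rate or lower bound for $\theta$ under this prior.

In this paper we find the limit of what can be achieved in exponential families. The posterior of $\theta$ is asymptotically normal, no estimator improves on its scale, and that scale is always of larger order than $n^{-1/2}$. The reason is that about $\log n$ jumps of $w$ are visible in a sample of size $n$. Their sizes can absorb the effect of $\theta$ on the probabilities of the intervals between them. Only the variation of the score *within* these intervals remains informative. We evaluate this remaining information under a general tail condition and in both examples of Lee (2001). The results concern weight functions typical of the prior, and make no claim about a particular continuous $w$.

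Two difficulties arise. Some jumps are too small to be detected reliably but large enough to cause bias, and we control them with the loss function of Huber (1964). Also, the marginal likelihood of $\theta$ is intractable. We avoid computing it by translating the visible jumps, which gives a one-sided inequality strong enough to determine the posterior.

## 2. Notation and Models

### 2.1. Introduction

The sample space $\mathcal X$ is $(a,\infty)$ with $a\ge-\infty$ (the continuous case), or $\{a,a+1,\ldots\}$ (the discrete case). The underlying law $F_\theta$ has density
$$f(x|\theta)=f_*(x)\exp\{\theta^\top T(x)-\psi(\theta)\},\qquad \theta\in\Theta\subset R^d,$$
with $f_*>0$. The weight function $w$ is a distribution function on $\mathcal X$. A recorded observation has law $P$, with density
$$f^w(x|\theta)=w(x)f(x|\theta)/v,\qquad v=v(\theta,w)=\int w\,dF_\theta .$$
We write $E_\theta,\mathrm{Var}_\theta$ for moments under $F_\theta$, and $E_P,\mathrm{Var}_P$ for moments under $P$. A prime denotes a derivative in the sample variable, and a dot a gradient in $\theta$. The symbol $\preceq$ is the usual order on symmetric matrices.

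### 2.2. Sampling plans

We use the negative binomial plan, in which draws continue until a fixed number $n$ have been recorded. The recorded values $O_n=(X_1,\ldots,X_n)$ are i.i.d. from $P$. The total number of draws, $N$, is unobserved except in Theorem 4. Observing it multiplies the likelihood by a factor proportional to $v^n(1-v)^{N-n}$.

### 2.3. The prior distribution

Let $\eta\sim\pi_0$ and $w|\eta\sim D_\alpha$, the Dirichlet process with finite base measure $\alpha=\alpha(\cdot|\eta)$. A degenerate $\pi_0$ gives a single Dirichlet process. Put $A=\alpha(\mathcal X)$ and $\alpha(x)=\alpha\{x':x'\le x\}$. The parameter $\theta\sim\pi$ is independent of $(\eta,w)$.

The symbols $\Pr$, $\mathbb E$, $O_p$ and $o_p$ refer to the joint law of the parameters and the data. Limits are taken as $n\to\infty$.

## 3. Main Results

For an interval $C\subset\mathcal X$, let $\Omega(C)=P(C)\mathrm{Var}_P(T|C)$.

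**Definition 1.** Cut $\mathcal X$ immediately to the left of every point at which $\log w$ jumps by more than $n^{-1/2}$. The *residual information* $I_n=I_n(\theta,w)$ is the sum of $\Omega(C)$ over the resulting intervals.

**General Assumptions**

G1: For every $\eta$, the support of $\alpha$ is $\mathcal X$.

G2: The family is minimal, $\Theta$ is the interior of its natural parameter space, and $\pi$ has a continuous density on $\Theta$.

**Additional Assumption in the Continuous Case**

C1: $f_*$ is continuous and $T$ is continuously differentiable.

**Additional Assumption in the Discrete Case**

D1: $d=1$ and $T(x)=x$. There are $k_n\in\mathcal X$ such that, for all $\theta$ and $\eta$,
$$\alpha\{k_n+1\}\log n\to0,\qquad \log\{f(k_n|\theta)f(k_n+1|\theta)\}=o((\log\log n)^2).$$

Under these assumptions $I_n$ is positive definite.

**Theorem 1.** *Assume G1, G2, and either C1 or D1. There are statistics $\hat\theta_n$ and $V_n$, computed from $O_n$, such that in probability*
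$$(nI_n)^{-1/2}V_n(nI_n)^{-1/2}\to \mathrm{Id},\qquad \big\|\Pr(\theta\in\cdot\,|O_n)-N(\hat\theta_n,V_n^{-1})\big\|_{TV}\to0 .$$

**Theorem 2.** *Make the assumptions of Theorem 1. Let $\beta:\Theta\to R$ be twice continuously differentiable with nonvanishing gradient, and put $s_n^2=\dot\beta(\theta)^\top(nI_n)^{-1}\dot\beta(\theta)$. For any estimators $\beta_n$, any $z>0$, and prior-almost every $(\theta,w)$,*
$$\liminf_{n\to\infty}\ \Pr\big(|\beta_n-\beta(\theta)|\le zs_n\,\big|\,\theta,w\big)\le2\Phi(z)-1. \tag{1}$$
*Moreover, $\sqrt n\,s_n\to\infty$ almost surely. Hence no estimator of $\beta(\theta)$ is $\sqrt n$-consistent on a set of positive prior probability.*

The bound is sharp: for $\beta_n=\beta(\hat\theta_n)$, the prior average of the probability in (1) tends to $2\Phi(z)-1$. To evaluate $I_n$ we use the following conditions on $(\theta,\eta)$.

**Tail Conditions in the Continuous Case**

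T1: $\alpha$ has a positive continuous density $\alpha'$. The ratio $f(\cdot|\theta)/\alpha'$ is nondecreasing near $a$ and nonincreasing near $\infty$, and $\int|T'|^2(\alpha')^{-2}dF_\theta<\infty$.

T2: $F_\theta((x,\infty))=O(\{A-\alpha(x)\}^{2+c})$ as $x\to\infty$, for some $c>0$.

**Theorem 3.** *Assume G1, G2 and C1. Given any $(\theta,\eta)$ satisfying T1, in probability,*
$$(\log n)^2I_n\to J=2\int\frac{T'(x)T'(x)^\top}{\alpha'(x)^2}\,f^w(x|\theta)\,dx .$$

The matrix $J$ is positive definite by minimality. Thus, under T1, the best possible rate is $n^{-1/2}\log n$, and $J^{-1}$ is the best possible limiting covariance. Knowing how many draws were lost does not help.

**Theorem 4.** *Assume G1, G2 and C1, and let T1 and T2 hold for almost every $(\theta,\eta)$. Then Theorems 1 and 2 remain true, with the same $\hat\theta_n$, $V_n$ and $s_n$, when the data are $(O_n,N)$.*

**Normal Example.** Let $F_\theta=N(\mu,\sigma^2)$ with both parameters unknown, and let $\alpha=A\cdot N(a_0,b^2)$. The pair $(a_0,b)$ may be fixed or have any hyperprior. Theorems 1 and 2 apply, and both eigenvalues of $(nI_n)^{-1/2}$ equal
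$$n^{-1/2}(\log n)^{\min\{1,\ b^2/(2\sigma^2)\}+o_p(1)}. \tag{2}$$
This is the optimal accuracy for $\mu$ and for $\sigma$. If $b^2>2\sigma^2$, then T1 and T2 hold, and Theorem 3 gives the constant. The same inequality appears in Lee (2001) as a sufficient condition for weak consistency. Here it marks a change in the optimal rate.

**Poisson Example.** Let $F_\theta$ be Poisson and $\alpha\{k\}=Ap(1-p)^k$ for $k\ge0$. The value $p\in(0,1)$ may be fixed or have any hyperprior. Assumption D1 holds with $k_n=\lceil(\log\log n)^{3/2}\rceil$, and
$$(nI_n)^{-1/2}=n^{-1/2}(\log n)^{\gamma_n},\qquad \gamma_n=(1+o_p(1))\frac{\log\log\log n}{2\log\{1/(1-p)\}}. \tag{3}$$
So the Poisson mean cannot be estimated within any fixed power of $\log n$ of the parametric rate.

## 4. Proofs of Results

Until the proof of Theorem 2, estimates are made conditionally on $(\theta,\eta)$, outside a prior null set, and constants may depend on this pair. Unconditional convergence in probability follows by dominated convergence. We abbreviate "with probability tending to one" to "w.h.p." Put
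$$L=\log n,\qquad \ell=\log L,\qquad m=2^{\lceil\ell^3\rceil},\qquad M=e^{\ell^4},$$
$$\tau_0=n^{-1/2}M^{-1},\quad \tau_1=n^{-1/2}M,\quad \tau_2=n^{-1/2}M^2,\quad \delta=\ell^2/L,\quad \epsilon=\ell^7/L .$$
A quantity is *negligible* if it is $O_p(m^{-c})$ for some $c>0$. It remains so after multiplication by $e^{O(\ell^2)}$, and in particular by a power of $L$. The *width* of an interval $B\subset\mathcal X$ is $|B|_\alpha=\sup_{x,x'\in B}|\alpha(x)-\alpha(x')|$. Fix a reference value $\theta_*\in\Theta$.

The first three lemmas are proved in the Appendix. Lemma 1 is the representation of Doksum (1974) and Ferguson (1974), read from right to left.

**Lemma 1.** *Let $\mathcal N$ be a Poisson process of points $(t,y)\in(0,A)\times(0,\infty)$ with intensity $\rho(t,y)=e^{-ty}/(1-e^{-y})$. Put $W(u)=\exp(-\sum_{t>u}y)$. Then $W(u)\sim Beta(u,A-u)$, and $w(x)=W(\alpha(x))$ has law $D_\alpha$.*

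**Lemma 2.** *For each compact subset of $\Theta$ there is a $c$ such that, for $\vartheta,\vartheta'$ in that subset, all Borel sets $B$ of positive probability, and $j\le4$,*
$$F_\vartheta(B)\le cF_{\vartheta'}(B)^{1/c},\qquad E_\vartheta(|T|^j\,|B)\le c\{1-\log F_\vartheta(B)\}^j .$$

**Lemma 3.** *The following intervals can be chosen depending on $n$ but not on $(\theta,\eta)$. The width bounds hold for almost every $\eta$.*

(a) *Disjoint intervals $D_1,\ldots,D_d\subset[x_0,\infty)$, for a fixed $x_0\in\mathcal X$, with $L\sum_i|D_i|_\alpha\to0$. For large $n$, uniformly for $\vartheta$ in any given compact set,*
$$F_\vartheta(D_i)\ge e^{-\ell^2},\qquad \sum_i\mathrm{Var}_\vartheta(T|D_i)\succeq e^{-\ell^2}\mathrm{Id}.$$

(b) *Finitely many intervals $Q_1<Q_2<\cdots$, called probes, with $\sum_j|Q_j|_\alpha=o(m^{-1/2})$ and $F_{\theta_*}(Q_j)\ge m^{-3}$. Each gap left by the probes, including the two at the ends, has $F_{\theta_*}$-probability at most $2/m$.*

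By Lemma 2, for any set $B$ containing a probe, and uniformly for $\vartheta$ near $\theta$,
$$F_\vartheta(B)\ge m^{-c},\qquad E_\vartheta(|T|^j\,|B)=O(\ell^{3j})=o(L),\quad j\le4. \tag{4}$$

From now on $w$ is constructed as in Lemma 1, and we call $y$ the *mark* of the point $(t,y)$. A point is *small* if $y\le\tau_0$, *large* if $y>2\tau_2$, and *medium* otherwise. It *cuts* an interval $B$ if $\alpha(x)<t\le\alpha(x')$ for some $x,x'\in B$. Such values of $t$ form an interval of length $|B|_\alpha$. The maximal intervals of $\mathcal X$ not cut by a large point are the *cells*. A cell is *noisy* if a medium point cuts it, and *quiet* otherwise.

We have $e^{-Ay}/y\le\rho(t,y)\le e^{-ty}(1+1/y)$. Integrating in $y$ gives the following intensities in $t$, for large $n$.

- Large points have intensity at least $L/3$. Their intensity is $(1+o(1))L/2$, uniformly for $t$ bounded away from zero.
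- Medium points have intensity at most $4\ell^4$.
- Non-small points have intensity at most $\log(1/\tau_0)+2/t$, which is at most $3L$ for $t\ge1/L$.

**Lemma 4.** *The following hold w.h.p.*

(a) *The small marks sum to at most $L\tau_0$. There are at most $\ell^5$ medium points, and at most $L\ell$ non-small points with $t>1/L$.*

(b) *No non-small point with $t>1/L$ cuts a probe or a $D_i$, and no mark lies in $(\tau_1,\tau_1+\tau_1/m]$.*

(c) *Every cell has width at most $\delta$.*

(d) *$W(2/L)\le M^{-2}$.*

**Proof.** The small marks have expected sum at most $2A\tau_0$. Parts (a) and (b) follow from Markov's inequality, the bounds on $\rho$, and Lemma 3. For (c), cover $(0,A)$ by a grid of mesh $\delta/2$. The probability that some full grid interval has no large point is at most $(2A/\delta)e^{-\ell^2/6}\to0$. For (d), the beta moments give $\mathbb EW(u)^z=O(u/z)$ as $u,z\to0$. Markov's inequality with $u=2/L$ and $z=\ell^{-4}$ bounds the exceptional probability by $O(\ell^4/L)$. ∎

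By (a), $\log w$ varies by at most $n^{-2/5}$ on any cell, and by at most $L\tau_0$ on a quiet cell. We also use the identity
$$u^\top\Omega(C)u=\min_{c\in R}\int_C(u^\top T-c)^2dP. \tag{5}$$
It shows that $\Omega$ is superadditive over disjoint sets, and monotone in both the set and the measure. Let $I$ be the sum of $\Omega(C)$ over all cells.

**Lemma 5.** *W.h.p.,*
$$I\succeq e^{-3\ell^2}\mathrm{Id},\qquad \sum_{C\ \rm noisy}\Omega(C)\preceq\epsilon I,\qquad (1-\epsilon)I\preceq I_n\preceq I .$$

**Proof.** Each $D_i$ lies in one cell, so $I\succeq\sum_i\Omega(D_i)\succeq w(x_0)e^{-2\ell^2}\mathrm{Id}$. This proves the first claim.

Build $w^0$ from the large points alone. Define $\Omega^0$ and $I^0$ by using $w^0dF_\theta$ in place of $dP$ in (5). W.h.p. $w^0/2\le w\le w^0$, and then $\Omega^0/2\preceq v\Omega\preceq\Omega^0$.

Condition on the large points, and suppose that Lemma 4(c) holds and $I^0$ is nonsingular. The medium points are independent of the large ones, so each cell is noisy with conditional probability at most $4\ell^4\delta$. Hence
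$$\mathrm{tr}\Big\{(I^0)^{-1}\sum_{C\ \rm noisy}\Omega^0(C)\Big\}$$
has conditional mean at most $4d\ell^4\delta=o(\epsilon)$. Markov's inequality gives the second claim.

Finally, the partition in Definition 1 refines the cells and does not split a quiet cell. This gives the third claim. ∎

We now construct $\hat\theta_n$. The first $n_0=\lceil ne^{-4\ell^2}\rceil$ observations form a pilot sample, with empirical measure $\hat P$. Uniformly over intervals, $\hat P-P=O_p(n_0^{-1/2})$. Let $\tilde\theta$ maximize the concave function
$$\vartheta\mapsto\sum_{i=1}^d\ \sum_{j\le n_0:\,X_j\in D_i}\log\{f(X_j|\vartheta)/F_\vartheta(D_i)\}, \tag{6}$$
with $\tilde\theta=\theta_*$ if there is no unique maximizer.

Discard the last probe with $\hat P(Q_j)<1/M$, if there is one, together with all probes to its left. For the others, put
$$r_j=\log\{\hat P(Q_j)/F_{\tilde\theta}(Q_j)\}.$$
Declare a *break* between $Q_j$ and $Q_{j+1}$ when $r_{j+1}-r_j>\tau_2$. The convex hulls in $\mathcal X$ of the maximal unbroken runs of probes are the *blocks* $B_1<\cdots<B_K$. Put
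$$\mathcal R=\mathcal X\setminus\bigcup_kB_k,\qquad G_k=\{t:\alpha(x)<t\le\alpha(x')\text{ for all }x\in B_k,\ x'\in B_{k+1}\}.$$
The sets $G_1,\ldots,G_{K-1}$ are disjoint.

**Lemma 6.** *W.h.p., $|\tilde\theta-\theta|\le n^{-1/2}e^{5\ell^2}$, every block lies in one cell, every $G_k$ contains the location of a point with mark above $2\tau_1$, and $1\le K\le L\ell+1$. Also, $P(\mathcal R)$ is negligible.*

**Proof.** On a fixed ball around $\theta$, minus the Hessian of (6) is w.h.p. at least $\frac12n_0w(x_0)e^{-2\ell^2}\mathrm{Id}$. Given $w$, the gradient at $\theta$ is a sum of $n_0$ i.i.d. terms with second moment at most $E_\theta|T|^2/v$. Their mean is $O_p(L\tau_0)$, because only small points cut the $D_i$. The gradient is therefore $O_p(n_0^{1/2})$. Concavity gives $|\tilde\theta-\theta|=O_p(n_0^{-1/2}e^{2\ell^2})$, which proves the first claim.

A probe that meets $\{x:\alpha(x)<1/L\}$ has probability at most $W(2/L)/v$, so it is discarded. Hence only small points cut the retained probes. By (4), uniformly over these probes and over $x\in Q_j$,
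$$r_j-\log\{w(x)/v\}=O_p\big(Mn_0^{-1/2}+L|\tilde\theta-\theta|+L\tau_0\big)=o_p(\tau_2).$$
Suppose this error is at most $\tau_2/8$. If there is no break, $\log w$ increases by at most $5\tau_2/4$ from any element of $Q_j$ to any element of $Q_{j+1}$. Thus no large point cuts a block.

At a break the increase is at least $3\tau_2/4$. By Lemma 4(a), some point responsible for it has mark at least $\tau_2/(2L\ell)>2\tau_1$. This point cuts neither probe, so its location is in the corresponding $G_k$. It follows also that $K\le L\ell+1$.

The set $\mathcal R$ consists of at most $K+1$ gaps between probes, the last discarded probe $Q$, and everything to the left of $Q$. The gaps have negligible total probability by Lemmas 2 and 3. We have $P(Q)\le2/M$. To the left of $Q$, monotonicity gives $w/v\le P(Q)/F_\theta(Q)\le2m^c/M$. So $P(\mathcal R)$ is negligible, and in particular $K\ge1$. ∎

Let $n_k$ be the number of observations $X_i$, $i>n_0$, in $B_k$. Define
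$$\bar T_k=E_{\tilde\theta}(T|B_k),\qquad S_k=\sum_{i>n_0:\,X_i\in B_k}\{T(X_i)-\bar T_k\},$$
$$U_k=n_k\mathrm{Var}_{\tilde\theta}(T|B_k)+(n/m)\mathrm{Id},\qquad V_n=\sum_kU_k .$$
Let $\kappa=L^{1/3}$. Put $H(r)=r^2/2$ for $r\le\kappa$, and $H(r)=\kappa r-\kappa^2/2$ for $r>\kappa$. Our estimator $\hat\theta_n$ is the minimizer of least norm of the convex function
$$\vartheta\mapsto\sum_kH\big(|U_k^{-1/2}\{S_k-U_k(\vartheta-\tilde\theta)\}|\big),\qquad\vartheta\in R^d. \tag{7}$$
If $K=0$, set $\hat\theta_n=\tilde\theta$ and $V_n=\mathrm{Id}$. For the analysis, put
$$g_k=\{T-E_P(T|B_k)\}1_{B_k},\qquad \xi_k=\sum_{i>n_0}g_k(X_i),\qquad \xi=\sum_k\xi_k,\qquad \|u\|^2=nu^\top Iu .$$
Given the parameters, $\mathcal N$ and the pilot sample, the $\xi_k$ are centered and uncorrelated, with covariances $(n-n_0)\Omega(B_k)$.

**Lemma 7.** *We have $(nI)^{-1/2}V_n(nI)^{-1/2}\to\mathrm{Id}$ in probability, $\|(nI)^{-1}\xi\|=O_p(1)$, and*
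$$\|\hat\theta_n-\theta-(nI)^{-1}\xi\|=o_p(1).$$

**Proof.** Call a block *good* if its cell is quiet, and *bad* otherwise.

*Step 1. The good blocks carry almost all the information.* By Lemma 6, two blocks in the same cell are separated by a medium point. So a quiet cell contains at most one block, and there are at most $2\ell^5$ bad blocks.

Apply (5) to a quiet cell, taking $c$ to be the $P$-mean of $u^\top T$ on its block, or zero if it has none. By (4), replacing all quiet cells by their blocks reduces the sum of their $\Omega$'s by a matrix of norm at most $\int_{\mathcal R}(|T|+L)^2dP$. This is negligible by the Cauchy–Schwarz inequality. Lemma 5 now gives, w.h.p.,
$$(1-2\epsilon)I\preceq\sum_{\rm good}\Omega(B_k)\preceq\sum_k\Omega(B_k)\preceq I,\qquad \sum_{\rm bad}\Omega(B_k)\preceq\epsilon I. \tag{8}$$

On each block, $\log w$ varies by at most $n^{-2/5}$. Also $n_k=(n-n_0)P(B_k)+O_p(n^{1/2})$ uniformly in $k$. With (4) and Lemma 6 we obtain, w.h.p. and uniformly in $k$,
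$$E_P(T|B_k)=\bar T_k+O(n^{-1/3}),\qquad U_k=\bar U_k+O(n^{2/3}), \tag{9}$$
where $\bar U_k=(n-n_0)\Omega(B_k)+(n/m)\mathrm{Id}$. Thus $V_n$ and $\sum_{\rm good}U_k$ both lie between $(1-o_p(1))nI$ and $(1+o_p(1))nI$. Moreover $\sum_{\rm bad}U_k\preceq2\epsilon nI$ w.h.p. Chebyshev's inequality and (8) give
$$\|(nI)^{-1}\xi\|=O_p(1),\qquad \Big\|(nI)^{-1}\sum_{\rm bad}\xi_k\Big\|=o_p(1).$$

*Step 2. The good blocks have moderate residuals.* Put $e_k=S_k-U_k(\theta-\tilde\theta)$. On a good block, $E_P(T|B_k)-E_\theta(T|B_k)=O(L^2\tau_0)$. A Taylor expansion of $E_\theta(T|B_k)$ about $\tilde\theta$ then gives, w.h.p. for all good $k$,
$$|e_k-\xi_k|\le O(nL^2\tau_0)+O(nL|\theta-\tilde\theta|^2)+\frac nm|\theta-\tilde\theta|\le\frac{2n^{1/2}e^{5\ell^2}}m. \tag{10}$$
The conditional fourth moment of $|\bar U_k^{-1/2}\xi_k|$ is at most $3d^2+16m^2n^{-1}E_P|T|^4$. We have $U_k\succeq(n/m)\mathrm{Id}$, and $U_k\succeq\bar U_k/2$ by (9). Therefore
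$$\max_{\rm good}|U_k^{-1/2}e_k|=O_p((L\ell)^{1/4})=o_p(\kappa).$$

*Step 3. The bad blocks do not move the minimizer.* Write $u=\vartheta-\theta$ and $u^*=(\sum_{\rm good}U_k)^{-1}\sum_{\rm good}e_k$. Step 1 and (10) show that $\|u^*-(nI)^{-1}\xi\|=o_p(1)$.

By Step 2, w.h.p. every good term in (7) is in the quadratic range of $H$ throughout the ball $\|u-u^*\|\le1$. On this ball their sum is a constant plus $(\frac12+o_p(1))\|u-u^*\|^2$. The sum of the bad terms differs from its value at $u^*$ by at most
$$\kappa\sum_{\rm bad}|U_k^{1/2}(u-u^*)|\le\kappa(2\ell^5)^{1/2}(2\epsilon)^{1/2}\|u-u^*\|=2\ell^6L^{-1/6}\|u-u^*\| .$$
By convexity, every minimizer is within $o_p(1)$ of $u^*$ in the norm $\|\cdot\|$. ∎

**Proof of Theorem 1.** The claim about $V_n$ follows from Lemmas 5 and 7. We prove the other claim in three steps.

*Step 1. A change of variables.* Fix the data, $\theta$, $\eta$ and $h\in R^d$, and let $\mathcal N$ have its prior law. For $k<K$, let $(t_k,y_k)$ be the leftmost point in $G_k\times(\tau_1,\infty)$. Replace its mark by
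$$y_k^h=y_k-h^\top(\bar T_{k+1}-\bar T_k).$$
Let $\mathcal D_h$ be the event that $K\ge1$, all these points exist, all $y_k^h>\tau_1$, and $\theta+h\in\Theta$.

Define $\bar T(x)=\bar T_k$ when $t_{k-1}\le\alpha(x)<t_k$, with $t_0=0$ and $t_K=\infty$. Then $\bar T=\bar T_k$ on $B_k$. On $\mathcal D_h$, the altered process gives the weight function $w_h=w\exp\{h^\top(\bar T_K-\bar T)\}$. Hence
$$\frac{f^{w_h}(x|\theta+h)}{f^w(x|\theta)}=\frac{e^{h^\top g(x)}}{E_Pe^{h^\top g}},\qquad g=T-\bar T. \tag{11}$$
Put $\Lambda_h=0$ off $\mathcal D_h$. On $\mathcal D_h$, put
$$\Lambda_h=\frac{\pi(\theta+h)}{\pi(\theta)}\prod_{k<K}\frac{\rho(t_k,y_k^h)}{\rho(t_k,y_k)}\prod_{i\le n}\frac{f^{w_h}(X_i|\theta+h)}{f^w(X_i|\theta)} .$$

Condition on the points with marks at most $\tau_1$, and on the locations of the others. The remaining marks are independent, with densities proportional to $\rho(t,\cdot)$ on $(\tau_1,\infty)$. Our map translates finitely many of them by fixed amounts. The change of variables formula therefore shows that the prior mean of $\pi(\theta+h)\prod_if^w(X_i|\theta+h)$ is at least that of $\Lambda_h\,\pi(\theta)\prod_if^w(X_i|\theta)$. After averaging over $\eta$, the marginal posterior density satisfies
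$$\pi(\theta+h|O_n)\ge\pi(\theta|O_n)\,\mathbb E(\Lambda_h|\theta,O_n). \tag{12}$$

*Step 2. Expansion of $\Lambda_h$.* Return to the joint law, and let $\varphi_n$ be the density of $N(\hat\theta_n,V_n^{-1})$. We show that, for every fixed $r$,
$$\sup_{\|h\|\le r}\Big|\log\Lambda_h-\log\frac{\varphi_n(\theta+h)}{\varphi_n(\theta)}\Big|=o_p(1). \tag{13}$$

On this range $|h|\le rn^{-1/2}e^{3\ell^2/2}$, so w.h.p. $|y_k^h-y_k|\le\tau_1/m$. By Lemmas 4(b) and 6, w.h.p. $\mathcal D_h$ holds for all such $h$. For $y>\tau_1$ we have $|\partial_y\log\rho|\le A+1/y\le2/\tau_1$. So the logarithm of the product over $k$ is at most $2K/m$ in absolute value. The ratio of prior densities tends to one by G2.

It remains to treat the likelihood ratio. Let $g_0=\sum_kg_k$. On the blocks, $g-g_0=O(n^{-1/3})$ by (9). On $\mathcal R$, $|g-g_0|\le|T|+L$. Thus $E_P|g-g_0|^2$ is negligible, and in particular
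$$E_P|g-g_0|^2=o_p(\lambda_{\min}(I)). \tag{14}$$
Put $\bar g=g-E_Pg$. Since $|\bar g|\le|T|+O_p(L)$ and $T$ has an exponential moment, (11) shows that the log likelihood ratio equals
$$h^\top\sum_{i\le n}\bar g(X_i)-\frac n2\mathrm{Var}_P(h^\top g)+O_p(nL^3|h|^3).$$
The remainder is $o_p(1)$. By (8) and (14), $n\mathrm{Var}_P(h^\top g)=\|h\|^2+o_p(1)$.

The function $g$ depends on the data only through the pilot sample. Hence (14) and Chebyshev's inequality give $h^\top\sum_{i>n_0}\bar g(X_i)=h^\top\xi+o_p(1)$. The step function $\bar T$ has at most $L\ell+1$ pieces and is bounded by $L$. The uniform bound on $\hat P-P$ therefore gives
$$h^\top\sum_{i\le n_0}\bar g(X_i)=O_p(|h|L^3n_0^{1/2})=O_p(L^3e^{-\ell^2/2})=o_p(1).$$
All these bounds are uniform in $h$. So $\log\Lambda_h=h^\top\xi-\|h\|^2/2+o_p(1)$, and Lemma 7 yields (13).

*Step 3. Normalization.* Let $Y_n=\min\{1,\varphi_n(\theta)\int\Lambda_h\,dh\}$. By (13),
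$$\varphi_n(\theta)\int\Lambda_h\,dh\ge e^{o_p(1)}\int_{\|h\|\le r}\varphi_n(\theta+h)\,dh .$$
Since $\|\hat\theta_n-\theta\|=O_p(1)$ and $r$ is arbitrary, $Y_n\to1$ in probability. Integrating (12) over $h$ gives $\varphi_n(\theta)/\pi(\theta|O_n)\ge\mathbb E(Y_n|\theta,O_n)$. The expected total variation distance is therefore
$$\mathbb E\Big(1-\frac{\varphi_n(\theta)}{\pi(\theta|O_n)}\Big)_+\le1-\mathbb EY_n\to0 .\qquad ∎$$

**Proof of Theorem 2.** We have $|\hat\theta_n-\theta|=O_p(n^{-1/2}e^{2\ell^2})$, and w.h.p. the eigenvalues of $I$ lie between $e^{-3\ell^2}$ and $E_P|T|^2$. So the statistic $\hat s_n^2=\dot\beta(\hat\theta_n)^\top V_n^{-1}\dot\beta(\hat\theta_n)$ satisfies $\hat s_n/s_n\to1$ in probability, and
$$\beta(\theta)=\beta(\hat\theta_n)+\dot\beta(\hat\theta_n)^\top(\theta-\hat\theta_n)+o_p(s_n).$$
No interval of length $2z$ has standard normal probability above $2\Phi(z)-1$. If $\mathcal E_n$ is the event in (1), Theorem 1 thus gives $\Pr(\mathcal E_n|O_n)\le2\Phi(z)-1+o_p(1)$.

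The infinite sequence $X_1,X_2,\ldots$ almost surely determines $P$, and it determines $\theta$ because $\tilde\theta$ is consistent. It then determines $w$, which is the right-continuous monotone version of $dP/dF_\theta$ scaled to have supremum one. For any measurable set $\mathcal H$ of pairs $(\theta,w)$, martingale convergence gives $\Pr(\mathcal H|O_n)\to1_{\mathcal H}$ in $L^1$, as in Doob (1949). Hence
$$\limsup_n\Pr(\mathcal E_n\cap\mathcal H)\le\{2\Phi(z)-1\}\Pr(\mathcal H).$$
Since $\mathcal H$ is arbitrary, Fatou's lemma proves (1).

Almost surely the jumps of $w$ are dense in the continuous case, and occur at every point in the discrete case. The partitions in Definition 1 therefore increase and generate the Borel sets. Martingale convergence in $L^2(P)$ gives $I_n\to0$, so $\sqrt n\,s_n\to\infty$. At a pair where $\beta_n$ is $\sqrt n$-consistent, the probability in (1) would then tend to one. ∎

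**Proof of Theorem 3.** Since $I_n$ does not involve $\pi_0$, we may take $\pi_0$ degenerate. By Lemma 5 it suffices to treat $I$.

Use the coordinate $u=\alpha(x)$. Write $S(u)=T(x)$ and $q(u)=f(x|\theta)/\alpha'(x)$. Then
$$\int_0^A|S'|^2q\,du<\infty,\qquad J=2\int_0^A\Psi\,du,\qquad \Psi=S'S'^\top qW/v .$$
The cells are now the intervals between successive large points. Let $\Delta(u)$ be the length of the cell containing $u$. It is stochastically smaller than a sum of two independent exponential variables of rate $L/3$. So $L\Delta(u)$ has uniformly bounded moments, and $\mathbb EL^2\Delta(u)^2\le54$.

Choose $r>0$ so small that $q$ is nondecreasing on $(0,r)$ and nonincreasing on $(A-r,A)$. Consider a cell $C\subset(A-r,A)$ with left endpoint $t$ and length $|C|$. By (5), the Cauchy–Schwarz inequality and the monotonicity of $q$,
$$v\,\mathrm{tr}\,\Omega(C)\le\int_C|S(u)-S(t)|^2q(u)\,du\le|C|^2\int_C|S'|^2q\,du .$$
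The same bound holds for $C\subset(0,r)$, using the right endpoint. The contribution of these cells to $vL^2\mathrm{tr}\,I$ therefore has mean at most $54\int_{(0,r)\cup(A-r,A)}|S'|^2q$. This bound is free of $n$ and tends to zero with $r$.

The other cells w.h.p. have length at most $\delta$ and lie in $[r/2,A-r/2]$. There $S'$ and $\log q$ are uniformly continuous, and $\log W$ varies by $o(1)$ on each cell. Uniformly over these cells,
$$\Omega(C)=\frac{|C|^2}{12}\int_C\{\Psi+o_p(1)\}\,du .$$
Their sum is $\frac1{12}\int_r^{A-r}\Delta^2\{\Psi+o_p(1)\}du+O_p(\delta^3)$, and $\delta^3=o(L^{-2})$.

For fixed $u$, $L\Delta(u)/2$ converges in law to a $Gamma(2,1)$ variable, whose second moment is 6. The limits at distinct points are independent. By the moment bounds,
$$\int_{u_1}^{u_2}L^2\Delta^2du\to24(u_2-u_1)$$
in mean square, for every subinterval of $[r,A-r]$. The entries of $\Psi$ are almost surely Riemann integrable on $[r,A-r]$. Approximating them from above and below by step functions on fixed grids gives $\int_r^{A-r}L^2\Delta^2\Psi\to24\int_r^{A-r}\Psi$ in probability. Letting $r\to0$ completes the proof. ∎

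**Proof of Theorem 4.** We modify the translation in the proof of Theorem 1 so that it nearly preserves $v$. Let $t^*$ be the location of the rightmost point with mark above $\tau_1$. Subtract a further $h^\top\{\dot\psi(\theta)-\bar T_K\}$ from its mark, and include this point in the definitions of $\mathcal D_h$ and $\Lambda_h$. If it is already one of the translated points, the two translations add.

Redefine $\bar T$ to equal $\dot\psi(\theta)$ on $Z=\{x:\alpha(x)\ge t^*\}$. Then $w_h=w\exp\{h^\top(\dot\psi(\theta)-\bar T)\}$, and (11) holds with the new $g=T-\bar T$.

Since $A-t^*=O_p(1/L)$, condition T2 gives $P(Z)=O_p(L^{-2-c})$. By (4), $|\bar T_K|=O_p(\ell^3)$. The change in $g$ thus has squared $L^2(P)$ norm $o_p(L^{-2})$. By Theorem 3, (14) remains valid, and so does the rest of Step 2.

Put $v_h=v(\theta+h,w_h)$. Uniformly over $\|h\|\le r$,
$$\log\frac{v_h}v=\log E_Pe^{h^\top g}-\{\psi(\theta+h)-\psi(\theta)-h^\top\dot\psi(\theta)\}=h^\top E_Pg+O_p(L^2|h|^2).$$
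Here $|h|=O_p(Ln^{-1/2})$ and $E_Pg=E_P(g-g_0)=o_p(1/L)$. So $v_h-v=o_p(n^{-1/2})$.

When $N$ is observed, (12) holds for the data $(O_n,N)$ after adding to $\log\Lambda_h$ the term
$$n\log\frac{v_h}v+(N-n)\log\frac{1-v_h}{1-v}=(v_h-v)\frac{n-Nv}{v(1-v)}+O_p(n(v_h-v)^2).$$
This is $o_p(1)$, because $0<v<1$ and $n-Nv=O_p(n^{1/2})$. Thus (13) holds, and the remaining arguments for Theorems 1 and 2 are unchanged. ∎

**Proof of (2).** Put $\omega=b^2/\sigma^2$. For $\omega>2$, apply Theorem 3. Suppose $\omega\le2$. We must show that both eigenvalues of $I$ are $L^{-\omega+o_p(1)}$.

For a cell $C$, let $x_C$ be the point of its closure nearest to $a_0$. Since $\alpha'$ is unimodal, Lemma 4(c) gives $|x-x_C|\le\min\{|x-a_0|,\delta/\alpha'(x)\}$ for $x\in C$. With $T(x)=(x,x^2)^\top$ and any $0<z<\omega$, (5) yields
$$v\,\mathrm{tr}\,I\le c\,\delta^z\int(1+x^4)\alpha'(x)^{-z}f(x|\theta)\,dx=O(\delta^z).$$

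For the lower bound, choose $x_n$ with $A-\alpha(x_n)=1/(L\ell)$, so that $x_n^2\sim2b^2\ell$. W.h.p. the interval $D=[x_n,x_n+1]$ lies in one cell. Under the uniform law on $D$, the covariance matrix of $T$ has a constant positive determinant and trace $O(x_n^2)$. Hence
$$\lambda_{\min}(I)\ge c\,w(0)\,x_n^{-2}\min_Df(\cdot|\theta)=L^{-\omega+o_p(1)}.\qquad ∎$$

**Proof of (3).** Let $j_1$ and $j_2$ be the least integers with $\alpha\{j_1+1\}\le\delta$ and $\alpha\{j_2+1\}\le1/(L\ell)$. Both are asymptotic to $\ell/\log\{1/(1-p)\}$. W.h.p. every $k<j_1$ forms a cell by itself, while $j_2$ and $j_2+1$ lie in the same cell. Therefore
$$\tfrac12w(0)f(j_2+1|\theta)\le I\le v^{-1}\sum_{k\ge j_1}k^2f(k|\theta).$$
Since $\log f(k|\theta)\sim-k\log k$, both bounds have logarithm $-(1+o_p(1))\,\ell\log\ell/\log\{1/(1-p)\}$. Lemma 5 gives (3). ∎

## Appendix

**Proof of Lemma 1.** Let $0<u<u'\le A$ and $z>0$. Campbell's formula and Gauss's integral for the digamma function give
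$$\mathbb E\Big\{\frac{W(u)}{W(u')}\Big\}^z=\exp\Big\{-\int_u^{u'}\!\!\int_0^\infty(1-e^{-zy})\rho(t,y)\,dy\,dt\Big\}=\frac{\Gamma(u+z)\Gamma(u')}{\Gamma(u)\Gamma(u'+z)} .$$
So $W(u)/W(u')\sim Beta(u,u'-u)$. Ratios over disjoint intervals are independent, and $W(A)=1$. These facts give $W\circ\alpha$ the finite-dimensional distributions of $D_\alpha$, and its paths are right-continuous. ∎

**Proof of Lemma 2.** For small $z>0$, the moments $E_{\vartheta'}\{f(X|\vartheta)/f(X|\vartheta')\}^{1+z}$ and $E_\vartheta e^{z|T|}$ are bounded on the compact set, because $\Theta$ is open. Hölder's inequality gives the first claim. The second follows by integrating the bound $F_\vartheta(|T|>u\,|B)\le\min\{1,ce^{-zu}/F_\vartheta(B)\}$. ∎

**Proof of Lemma 3.** (a) Consider first the continuous case. By Fubini's theorem, Lebesgue-almost every $x$ is a point of differentiability of $\alpha(\cdot|\eta)$ for almost every $\eta$. By continuity and minimality, the vectors $T'(x)$ at these points span $R^d$. Choose $x_1,\ldots,x_d$ among them so that the $T'(x_i)$ form a basis, and let $D_i=[x_i,x_i+L^{-2}]$. Then $|D_i|_\alpha=O(L^{-2})$. Uniformly on compact sets, $F_\vartheta(D_i)\ge cL^{-2}$ and
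$$L^4\mathrm{Var}_\vartheta(T|D_i)\to T'(x_i)T'(x_i)^\top/12 .$$

In the discrete case take $D_1=\{k_n,k_n+1\}$. Both $F_\vartheta(D_1)$ and $\mathrm{Var}_\vartheta(T|D_1)$ are at least $f(k_n|\vartheta)f(k_n+1|\vartheta)$. The logarithm of this product is concave in $\vartheta$, so the lower bound supplied by D1 is uniform on compact intervals.

(b) Let $\bar\alpha$ be the $\pi_0$-average of $\alpha/A$. Partition $\mathcal X$ into the $m^2$ bins
$$\{x:(k-1)/m^2<\bar\alpha(x)\le k/m^2\}.$$
Represent them, in order, by consecutive subintervals of $[0,1]$ whose lengths are their $F_{\theta_*}$-probabilities. For each $j\le m$, some subinterval overlaps $[(j-1)/m,j/m]$ in length at least $m^{-3}$. Select one such bin for each $j$, and take the distinct selected bins as probes. The bounds on the probabilities of the probes and gaps follow.

The width of an interval is linear in the measure, so the $\pi_0$-mean of $\sum_j|Q_j|_\alpha/A$ is at most $1/m$. The probes depend on $n$ only through $m$, which runs through powers of two. Hence $\sum_mm^{1/2}\sum_j|Q_j|_\alpha<\infty$ for almost every $\eta$, which gives the width bound. ∎
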